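\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\intercal}}
\newcommand{\RR}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{{\sf E}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Trading Interactions for Linear Combinations in MARS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimension-reduced MARS replaces high-order interactions of the covariates by low-order interactions of their linear combinations. This paper determines the rate of exchange. Consider a function of a fixed number $p$ of covariates which depends on $d$ indices through a link of Sobolev smoothness $q<2d$. With $k$ linear combinations, interaction order $R<d$ and $m$ products of linear splines, the worst-case $L^2$ approximation error is of order $k^{-qR/(d-R)}+m^{-q/d}$, up to a logarithmic factor in the second term. The exponent of $k$ is $R$ times the one given by existing upper bounds. For every $R<p$, we also find the exact orders of $k$ and $m$ that are needed when the basis is built from an estimate of the index space with a given error. Suppose further that $q>1$, that the regression function and the error variance are bounded, that the design density is bounded away from zero and infinity, and that the outer product of gradients is nondegenerate on the index space. Then an iterated least squares procedure attains the $L^2$ rate $n^{-q/(2q+d)}$ with any such interaction order, and for $R<d$ it uses the smallest possible order of $k$. Its basis functions are prescribed, rather than selected by a greedy search.
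\end{abstract}

\section{Introduction}\label{sec1}

A standard way to make multivariate nonparametric regression tractable is to limit the order of interaction, so that the fitted function is a sum of components with at most $R$ arguments each \citep[e.g.,][]{S94}. The multivariate adaptive regression spline \citep[MARS,][]{F91} does this with products of at most $R$ univariate splines. In applications $R$ is usually one or two, because the set of candidate products grows quickly with $R$ and because such components can be plotted. The price is a bias which does not vanish when the true order exceeds $R$.

The order of interaction, however, depends on the coordinates. \cite{LLX23} exploit this in their dimension-reduced MARS (drMARS). They estimate the sufficient dimension reduction (SDR) space \citep{L91,CL02} from the outer product of the gradients of a MARS fit, and then run MARS on the resulting $d$ linear combinations. They report that this helps even when the model has no exact representation of lower order, and that it works better than random rotation. For a $q$-smooth link and root-$n$ consistent directions, they conjecture a bias of order $m^{-q/d}$ with $m$ basis functions, and hence the rate $n^{-q/(2q+d)}$. Yet the two fitted models that they display have $d=3$ and $R\leq2$, and no choice of three linear combinations reduces a general trivariate link to order two. This raises the basic question about the method. How many linear combinations are needed to bring the order of interaction down to $R$, and how does the answer depend on the quality of the dimension reduction?

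This paper answers the question for fixed $p$, Sobolev links and $L^2$ loss. We describe the results here for linear splines and $q<2d$; splines of degree $r$ cover $q<(r+1)d$. Suppose that the SDR space is known up to an error $\delta\in[0,1]$, that the basis is built from this information alone, and that $R<p$. Then an approximation error of order $N^{-q}$ requires
\begin{equation}\label{law}
k_\ast=\left[N^{(d-R)_+}(1+N\delta)^{p-\max(d,R)}\right]^{1/R}
\quad\text{and}\quad
m_\ast=N^d(1+N\delta)^{p-d}
\end{equation}
linear combinations and basis functions respectively, up to constants, and one MARS space achieves both numbers. Thus lowering the order of interaction costs nothing in the order of the number of basis functions, and an SDR error up to $1/N$ is free. If $R<d$ and everything may be tailored to the regression function, the best error with $k$ combinations and $m$ basis functions is of order $k^{-qR/(d-R)}+m^{-q/d}$, up to a logarithm in the second term. Under standard conditions on the data and for $q>1$, an iterated version of drMARS attains the conjectured rate in $L^2$. It needs neither root-$n$ consistent directions nor a restriction on $d$.

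The closest earlier work is on ridge approximation. For $d$-variate Sobolev classes, \cite{M99} finds the rate $M^{-q/(d-1)}$ for sums of $M$ univariate ridge functions, and \cite{GSSV24} find the rate $M^{-q/(d-R)}$ for sums of $M$ functions of $R$ linear combinations each. Read as a statement about $k$, the latter theorem gives the upper bound $k^{-q/(d-R)}$ and the lower bound $k^{-qR/(d-R)}$. We close this gap by showing that the $M$ components can share a pool of only $O(M^{1/R})$ combinations. The construction expands each frequency in $R$ digits and lets one combination carry each digit, much as in multistage vector quantization \citep{JG82}.

For $R=1$ our functions are shallow ReLU$^r$ networks. As far as we know, the rate $m^{-q/d}$ was available for these only when $q\leq r+(d+1)/2$ \citep{P98,YZ23,MSX24}. We obtain it for $q<(r+1)d$, and it fails for $q>(r+1)d$. This part combines sparse grids \citep{S63} with randomization \citep{Ma96}, and is related to the multilevel expansion of plane waves in \cite{SX22}. Theory for MARS classes in the original coordinates is developed by \cite{ES19} and \cite{KFG24}.

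Section \ref{sec2} states the approximation results and compares SDR with random rotation. Section \ref{sec3} introduces the iterated estimator and gives its convergence rate. Section \ref{sec4} concludes, and the proofs are in an appendix. We write $|u|$ and $|u|_\infty$ for the Euclidean and maximum norms of a vector, $e_1,e_2,\ldots$ for the coordinate vectors, and $\Vert\mathbf W\Vert$ for the spectral norm of a matrix. The norm and distance in $L^2(E)$ with Lebesgue measure are $\Vert\cdot\Vert_E$ and $\dist_E$, the volume of $E$ is $|E|$, and $\mathscr F$ is the Fourier transform.

\section{Interaction order and number of linear combinations}\label{sec2}

We consider the multiple-index model
\begin{equation}\label{DR}
G(x)=\E(Y\mid X=x)=G_0(\bB\T x),\qquad x\in\cX\subset\RR^p,
\end{equation}
where $\bB$ is a $p\times d$ matrix with orthonormal columns. Let $\bA=(a_1,\ldots,a_k)$ be any $p\times k$ matrix. We call its columns \emph{directions}. A MARS basis function of order $R$ and degree $r$ in these directions has the form
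\begin{equation}\label{basis}
\prod_{i\in I}\left[\pm(a_i\T x-t_i)\right]_+^r,\qquad I\subset\{1,\ldots,k\},\quad \#I\leq R,
\end{equation}
with arbitrary knots $t_i$. The usual choice is $r=1$. Let $\cM(k,m)$ be the set of linear combinations of at most $m$ functions (\ref{basis}) which share one matrix $\bA$. Conventional MARS takes $\bA={\mathbf I}_p$. Given an estimate $\widetilde\bB$, drMARS takes $\bA=\widetilde\bB$ or $\bA=({\mathbf I}_p,\widetilde\bB)$.

Our lower bounds on $k$ do not depend on the use of splines. Given $p\times R$ matrices $\bA_1,\ldots,\bA_M$, we call
\[
\cA=\Big\{x\mapsto\sum_{\nu=1}^M g_\nu(\bA_\nu\T x):\ g_\nu\text{ continuous on }\RR^R\Big\}
\]
a \emph{ridge space with $M$ components}. We write $\cA(\bA)$ for the ridge space given by all the $k^R$ tuples of $R$ columns of $\bA$. It contains every function (\ref{basis}).

\begin{assumption}\label{ass:1}
(i) The integers $1\leq d\leq p$, $1\leq R<p$ and $r\geq1$ and the number $q>0$ are fixed. The set $\cX$ is a compact convex subset of the unit ball, with the origin in its interior.

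(ii) The link in (\ref{DR}) satisfies $\int_{\RR^d}(1+|\zeta|^2)^q|\mathscr FG_0(\zeta)|^2d\zeta\leq1$.
\end{assumption}

Let $\cG$ be the class of all such functions $G$. For a $p\times d$ matrix $\bB_0$ with orthonormal columns and $0\leq\delta\leq1$, let $\cG(\bB_0,\delta)$ be the subclass in which
\[
\Vert({\mathbf I}_p-\bB_0\bB_0\T)\bB\Vert\leq\delta .
\]
We think of $\bB_0$ as the output of an SDR method and of $\delta$ as its error. The value $\delta=1$ means that nothing is known about $\bB$, and $d=p$ means that there is no index structure. In this section, $c$ and $C$ are positive constants depending only on $p,d,R,r,q$ and $\cX$, and $k_\ast$ and $m_\ast$ are defined in (\ref{law}).

\begin{theorem}\label{th:1}
Suppose that Assumption \ref{ass:1} holds with $q<(r+1)d$. For all $\bB_0$, $\delta\in[0,1]$ and $N\geq1$, there is a linear space $\cS=\cS(\bB_0,\delta,N)$, spanned by at most $Cm_\ast$ functions (\ref{basis}) with at most $Ck_\ast$ nonrandom directions and with random knots, such that
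\[
\sup_{G\in\cG(\bB_0,\delta)}\E\dist_\cX^2(G,\cS)\leq CN^{-2q}.
\]
\end{theorem}

\begin{remark}\label{re:1}
The space is explicit, and the idea is visible when $p=d=3$ and $R=2$. The wave $\cos(\xi\T x)$ is a function of $a_1\T x$ and $a_2\T x$ whenever $\xi$ lies in the span of $a_1$ and $a_2$. Take $a_1=(1,0,n_1/Q)\T$ and $a_2=(0,1,n_2/Q^2)\T$ with integers $n_1,n_2=O(Q)$. Then $\xi_1a_1+\xi_2a_2$ agrees with $\xi$ in the first two coordinates, and its third coordinate is $\xi_1n_1/Q+\xi_2n_2/Q^2$. If $\xi_1$ and $\xi_2$ are comparable to $|\xi|$, this is a two-digit expansion which can match $\xi_3$ to within $|\xi|/Q^2$. Hence $O(Q)$ directions resolve frequencies up to $Q^2$. The random knots make the spline errors of different components uncorrelated, so that only their squares add up.
\end{remark}

The next theorem shows that neither number can be reduced, even if the other is unlimited.

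\begin{theorem}\label{th:2}
Suppose that Assumption \ref{ass:1} holds. There is $c>0$ with the following property. Let $\bB_0$, $\delta\in[0,1]$ and $N\geq1$ be given, and let $\mathcal V$ be a possibly random linear space, chosen without reference to $G$, such that
\begin{equation}\label{acc}
\sup_{G\in\cG(\bB_0,\delta)}\E\dist_\cX^2(G,\mathcal V)\leq cN^{-2q}.
\end{equation}

(i) If $\mathcal V$ is contained in a ridge space with $M\geq1$ components, then $M\geq ck_\ast^R$. In particular, if $\mathcal V\subset\cA(\bA)$ and $\bA$ has $k$ columns, then $k\geq c^{1/R}k_\ast$.

(ii) If $\dim\mathcal V\leq m$, then $m\geq cm_\ast$.
\end{theorem}

\begin{remark}\label{re:2}
Theorems \ref{th:1} and \ref{th:2} identify the accuracy that the first stage of drMARS has to deliver. If $\delta=O(1/N)$, both $k_\ast$ and $m_\ast$ have the same order as when $\bB$ is known. If $N\delta\to\infty$ and $d<p$, both have a larger order. With the usual choice $N=n^{1/(2q+d)}$, the required accuracy is $n^{-1/(2q+d)}$. For $q>1$ this is slower than the rate at which $G$ itself is to be estimated. The reason is that $\cS$ contains directions which are slightly tilted out of the estimated space, and these correct its error.
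\end{remark}

We next allow the directions and the knots to depend on $G$ in any way. Define
\[
\mathcal E(k,m)=\sup_{G\in\cG}\ \inf_{f\in\cM(k,m)}\Vert G-f\Vert_\cX ,
\]
and write $\mathcal E(\infty,m)$ when the number of directions is unrestricted.

\begin{theorem}\label{th:3}
Suppose that Assumption \ref{ass:1} holds.

(i) If $R<d$ and $q<(r+1)d$, then for all $k\geq1$ and $m\geq2$,
\[
c\left[k^{-qR/(d-R)}+(m\log m)^{-q/d}\right]\leq\mathcal E(k,m)\leq C\left[k^{-qR/(d-R)}+m^{-q/d}\right].
\]

(ii) For every $q>0$, $\mathcal E(\infty,m)=m^{-\min(q/d,\,rR+1)+o(1)}$ as $m\to\infty$.

(iii) If $r=1$, then $\mathcal E(d,m)\geq cm^{-2}$ for every $q>0$.
\end{theorem}

\begin{remark}\label{re:3}
For integer $q$, the first term of the lower bound in (i) also follows from \cite{GSSV24}. Our proof of that term is different, and shows that the explicit function $\cos(N|u|^2)$, suitably localized and scaled, is hard for all choices of directions at once. Part (iii) shows that drMARS with only $d$ directions cannot have an $L^2$ bias of the conjectured order $m^{-q/d}$ when $q>2d$. By (ii), additional directions raise this limit to $(R+1)d$. The upper bound in (ii) uses repeated columns in $\bA$, whereas the directions within each product in Theorem \ref{th:1} are linearly independent. The ceiling $m^{-(r+1)}$ for $R=1$ is known \citep{SX22}.
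\end{remark}

If only the directions are counted, no careful design and no restriction on $q$ are needed.

\begin{theorem}\label{th:4}
Suppose that Assumption \ref{ass:1} holds, let $k\geq R$, and put $Q=\lfloor(k/R)^{1/(p-R)}\rfloor$. For Lebesgue almost every $p\times k$ matrix $\bA$, the space $\cA(\bA)$ contains all polynomials of degree less than $Q^R$, and
\[
\sup_{G\in\cG}\dist_\cX\big(G,\cA(\bA)\big)\leq Ck^{-qR/(p-R)}.
\]
\end{theorem}

\begin{remark}\label{re:4}
These results quantify the comparison with random rotation \citep[e.g.,][]{BF16}. Take $J$ independent uniform rotations. A weighted average of $J$ fits, each of order $R$ in its own coordinates, lies in a ridge space with $J\binom pR$ components. By Theorem \ref{th:2} with $\delta=1$, its worst-case root mean squared error is at least $cJ^{-q/(p-R)}$, even when $d=1$. If the same directions are pooled in one model, Theorem \ref{th:4}, applied to the first columns of the rotations, gives the approximation error $CJ^{-qR/(p-R)}$ almost surely. By Theorem \ref{th:2}, no choice of $O(J)$ directions that ignores $G$ has a better order. Finally, placing $J$ directions in the SDR space gives $CJ^{-qR/(d-R)}$ when $R<d$, by Theorem \ref{th:4} in $\RR^d$. So pooling multiplies the exponent by $R$, and SDR replaces $p$ by $d$.
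\end{remark}

\section{Iterated drMARS}\label{sec3}

We now estimate $G$ from observations $(Y_i,X_i)$, $i=1,\ldots,n$, with $d$ and $q>1$ known. By Remark \ref{re:2}, an SDR error of $1/N$ permits a fit with error $N^{-q}$. We show that the gradients of this fit determine the SDR space with almost the same error $N^{-q}$, which permits a larger $N$ in the next round.

Choose a final resolution $N\geq3$, and put $\gamma=(1+q)/2$, $\eta=1/\log N$ and
\[
S=1+\left\lceil\frac{\log p}{\log\gamma}\right\rceil,\qquad N_s=N^{\min(1,\gamma^{s-1}/p)},\qquad \delta_1=1,\qquad \delta_s=1/N_s\ \ (s\geq2).
\]
Let $\cX_\eta$ be the set of points $x$ such that the ball of radius $\eta$ around $x$ lies in $\cX$. For $x\in\cX_\eta$, let $\nabla_\eta f(x)$ be the average of the gradient $f'$ over that ball. Split the sample into $S$ parts of size $\lfloor n/S\rfloor$, start from any $\widetilde\bB_0$, and repeat the following two stages for $s=1,\ldots,S$.

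\begin{enumerate}
\item[(a)] Form $\cS_s=\cS(\widetilde\bB_{s-1},\delta_s,N_s)$ with new random knots. Fit the $s$-th part of the sample by least squares in $\cS_s$, taking the coefficient vector of minimum norm. Truncate the fitted function to $[-1,1]$, and let $\widehat G_s$ be the $L^2(\cX)$ projection of the result onto $\cS_s$.
\item[(b)] Let $\widetilde\bB_s$ consist of $d$ leading orthonormal eigenvectors of
\[
\widetilde{\boldsymbol\Sigma}_s=\int_{\cX_\eta}\nabla_\eta\widehat G_s(x)\,\nabla_\eta\widehat G_s(x)\T\,dx .
\]
\end{enumerate}
The final estimate is $\widehat G=\widehat G_S$.

\begin{assumption}\label{ass:2}
(i) The observations are independent and identically distributed, and $\varepsilon_i=Y_i-G(X_i)$ satisfies $\E(\varepsilon_i^2\mid X_i)\leq\sigma^2$.

(ii) The vector $X_i$ takes values in $\cX$ and has a density between $1/\kappa$ and $\kappa$ there.

(iii) $|G|\leq1$ on $\cX$, and the $d$-th largest eigenvalue of ${\boldsymbol\Sigma}_G=\E[G'(X)G'(X)\T]$ is at least $\lambda_0>0$.
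\end{assumption}

\begin{remark}\label{re:5}
The design density need not be smooth or known, and the eigenvalues of ${\boldsymbol\Sigma}_G$ need not be distinct. No condition is placed on the bias or on the Gram matrix of the basis. In this section, constants may also depend on $\sigma$, $\kappa$ and $\lambda_0$.
\end{remark}

\begin{theorem}\label{th:5}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold with $1<q<(r+1)d$.

(i) Let $N\to\infty$ with $N\leq n^{1/(2q+d)}$. Then $\widehat G\in\cM(k,m)$ with $k\leq CN^{(d-R)_+/R}$ and $m\leq CN^d$, and
\[
\Vert\widehat G-G\Vert_\cX=O_P(N^{-q}),
\]
uniformly over the distributions which satisfy the assumptions. If $R<d$, all the intermediate fits obey the same bounds on $k$ and $m$.

(ii) If $R<d$ and $\lambda_0$ is sufficiently small, then for every $k$ there is a function $G$ satisfying the assumptions whose distance in $L^2(\cX)$ from $\bigcup_m\cM(k,m)$ is at least $ck^{-qR/(d-R)}$.
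\end{theorem}

\begin{remark}\label{re:6}
The choice $N=n^{1/(2q+d)}$ gives $n^{-q/(2q+d)}$, the optimal rate for a $d$-variate function \citep{S82}. For $R<d$, the two parts together show that
\[
k\asymp n^{(d-R)/\{R(2q+d)\}}
\]
linear combinations are necessary and sufficient for a MARS estimate of order $R$ to attain this rate. The necessity holds however the directions and knots are selected. For example, when $d=3$ and $q=2$, an additive fit needs $k\asymp n^{2/7}$, while a fit with pairwise interactions needs only $k\asymp n^{1/14}$.

The dimension-reduced rate itself is known for other estimators, at least up to logarithms \citep[e.g.,][]{LL20}. Alternating between the fit and the directions goes back to \cite{HJPS01} and \cite{XTLZ02}; see also \cite{DJS08}. Smoothed gradients are used for SDR by \cite{YXKH23}. The new point is that a MARS model of any prescribed order attains the rate, with the smallest possible order of $k$.
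\end{remark}

\section{Conclusion}\label{sec4}

We have determined how linear combinations can be exchanged for interactions in MARS, for Sobolev links with $q<(r+1)d$ and $L^2$ loss. Any order of interaction is compatible with the optimal number of basis functions. The number of linear combinations needed is the $R$-th root of the number of components needed, and dimension reduction affects both numbers only through the factor $1+N\delta$.

Several questions remain open. The constants in our construction can grow exponentially with $p$, and we have not examined its numerical performance. We have not analysed the greedy search of \cite{F91} or pointwise rates. For $R\geq2$ and $q\geq(r+1)d$, we have not determined the joint dependence of the error on $k$ and $m$.

\appendix
\section*{Appendix: Proofs of the theorems}

We put $\mathsf e_\xi(x)=\exp(\ii\xi\T x)$. Linear spaces are complexified when convenient, which does not change their distance from a real function. We start with the two lemmas behind Theorem \ref{th:1}.

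Fix $c_0\in(0,1)$ and an integer $D\geq1$, and let $\rho_1,\ldots,\rho_p>0$. Given a resolution $U\geq1$, let $Q_\ell$, for $\ell>R$, be the smallest of the numbers $1,2,4,\ldots$ with $Q_\ell^R\geq U\rho_\ell$. For $i=1,\ldots,R$, define the set of directions
\begin{equation}\label{dirs}
\mathcal D_i(U)=\Big\{e_i+\sum_{\ell>R}n_{\ell}\,\frac{\rho_\ell}{\rho_i}\,Q_\ell^{-i}e_\ell:\ n_\ell\in\mathbb Z,\ 0\leq n_\ell\leq Q_\ell/c_0+D\Big\}.
\end{equation}
Let $\bA_\nu$ run over the $p\times R$ matrices whose $i$-th column is in $\mathcal D_i(U)$ for every $i$.

\begin{lemma}\label{le:1}
Suppose that $\xi\in\RR^p$ and $\lambda>0$ satisfy $c_0\rho_\ell\lambda\leq\xi_\ell\leq\rho_\ell\lambda$ for all $\ell$, and put $\omega=(\xi_1,\ldots,\xi_R)\T$. There are weights $w_\nu$, measurable in $\xi$, such that at most $C$ of them are nonzero, $|w_\nu|\leq C$,
\[
|\bA_\nu\omega-\xi|_\infty\leq D\lambda/U\ \text{ if }w_\nu\neq0,\qquad
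\sum_\nu w_\nu(\bA_\nu\omega-\xi)^\alpha=\mathbb I(\alpha=0)
\]
for every multi-index $\alpha$ of degree at most $D$. Here $C$ depends only on $p$ and $D$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:1}}. The first $R$ coordinates of $\bA_\nu\omega-\xi$ vanish. Fix $\ell>R$ and put $\Delta_i=\xi_i(\rho_\ell/\rho_i)Q_\ell^{-i}$, so that
\[
c_0\rho_\ell\lambda Q_\ell^{-i}\leq\Delta_i\leq\rho_\ell\lambda Q_\ell^{-i},\qquad \Delta_R\leq\lambda/U.
\]
If the $i$-th column of $\bA_\nu$ has the digit $n_{i\ell}$ in coordinate $\ell$, then $(\bA_\nu\omega)_\ell=\sum_in_{i\ell}\Delta_i$. Starting from $y_0=\xi_\ell$, define $n_{i\ell}=\lfloor y_{i-1}/\Delta_i\rfloor$ and $y_i=y_{i-1}-n_{i\ell}\Delta_i\in[0,\Delta_i)$. Then $0\leq y_{i-1}\leq\rho_\ell\lambda Q_\ell^{-(i-1)}$, and so $0\leq n_{i\ell}\leq Q_\ell/c_0$.

Put $\vartheta=y_R/\Delta_R\in[0,1)$. Increasing the last digit by $j\in\{0,\ldots,D\}$ gives the coordinate $\xi_\ell+(j-\vartheta)\Delta_R$. Attach to this choice the value at $\vartheta$ of the $j$-th Lagrange polynomial for the nodes $0,\ldots,D$. These numbers are bounded, sum to one, and annihilate $(j-\vartheta)^a$ for $1\leq a\leq D$. The digits of different coordinates can be chosen separately in (\ref{dirs}). Hence the products of these numbers over $\ell>R$ are the required weights. \hfill$\Box$

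\begin{lemma}\label{le:2}
Fix $C_0>0$. Let $h_1,\ldots,h_R\in\{1,\frac12,\frac14,\ldots\}$, and let $L\geq0$ be an integer. There is a continuous function $\psi(\omega,y)$, defined for $\max_i|\omega_i|h_i\leq1$ and $y\in\RR^R$, with the following properties.

(i) It has period one in each $y_i$, $\int_{[0,1]^R}\psi(\omega,y)dy=0$, and $|\psi|\leq C(L+1)^R2^{-(r+1)L}$.

(ii) For each $\tau\in[0,1]^R$, all the functions $u\mapsto\exp(\ii\omega\T u)[1-\psi(\omega,u-\tau)]$ on $[-C_0,C_0]^R$ lie in one space $\mathcal T(\tau)$, spanned by at most $C(L+1)^R2^L/(h_1\cdots h_R)$ products $\prod_{i\leq R}(u_i-t_i)_+^r$.

Here $C$ depends only on $C_0$, $R$ and $r$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:2}}. Let $\beta$ be the centred cardinal B-spline of degree $r$, so that $\mathscr F\beta(a)=[\sin(a/2)/(a/2)]^{r+1}$. For $|a|\leq1$ and $y\in\RR$, put
\[
\varphi(a,y)=\frac{1}{\mathscr F\beta(a)}\sum_{j\in\mathbb Z}\exp\{\ii a(j-y)\}\beta(y-j).
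\]
This function has period one in $y$, and its Fourier coefficients are $\mathscr F\beta(a+2\pi j)/\mathscr F\beta(a)$. Thus it has mean one, and
\[
|\varphi(a,y)-1|\leq\sum_{j\neq0}\left|\frac{a}{a+2\pi j}\right|^{r+1}\leq C|a|^{r+1}.
\]
For $l\geq0$ let $\varphi_{i,l}=\varphi(\omega_ih_i2^{-l},2^ly_i/h_i)$, and put $\sigma_{i,0}=\varphi_{i,0}$ and $\sigma_{i,l}=\varphi_{i,l}-\varphi_{i,l-1}$ for $l\geq1$. Then $\sum_l\sigma_{i,l}=1$, $|\sigma_{i,l}|\leq C2^{-(r+1)l}$, and the mean of $\sigma_{i,l}$ over $y_i\in[0,1]$ is $\mathbb I(l=0)$. Hence (i) holds for
\[
\psi=\sum_{l_1+\cdots+l_R>L}\ \prod_{i=1}^R\sigma_{i,l_i}.
\]
Moreover, $1-\psi$ is a linear combination of the products $\prod_i\varphi_{i,l_i}$ with $\sum_il_i\leq L$, of which there are at most $(L+1)^R$. With $y=u-\tau$, the function $\exp(\ii\omega_iu_i)\varphi_{i,l_i}$ is a spline of degree $r$ in $u_i$, on a grid of mesh $h_i2^{-l_i}$ which does not depend on $\omega$. On $[-C_0,C_0]$, such splines are spanned by at most $C2^{l_i}/h_i$ truncated powers. This proves (ii). \hfill$\Box$

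\bigskip

\noindent{\bf Proof of Theorem \ref{th:1}}. We prove the bound with the unit ball in place of $\cX$, in four steps.

\emph{Step 1: reductions.} We may assume that $N=2^J$ with $J\geq1$, and that $\delta\geq1/N$, since this changes $k_\ast$ and $m_\ast$ by constant factors only. We may also assume that $\delta\leq1/2$. Indeed, $\cG$ is covered by a fixed finite number of classes $\cG(\cdot,1/2)$, and we can add the corresponding spaces.

Rotate so that $\bB_0=(e_1,\ldots,e_d)$. Let $\bB_1$ consist of the first $d$ rows of $\bB$ and $\bB_2$ of the others. Then $\Vert\bB_2\Vert\leq\delta$, the singular values of $\bB_1$ lie in $[\sqrt3/2,1]$, and $\Vert\bB_2\bB_1^{-1}\Vert\leq2\delta$. By Fourier inversion in $L^2$, we have $G=T[F]$, where
\[
T[F](x)=\int_{\RR^d}F(\zeta)\,\mathsf e_{\xi(\zeta)}(x)\,d\zeta,\qquad
\xi(\zeta)=\binom{\zeta}{\bB_2\bB_1^{-1}\zeta},\qquad
\int(1+|\zeta|^2)^q|F|^2\leq C.
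\]
Partition $\RR^d\setminus\{0\}$ into a fixed finite number of cones, each of which can be rotated into $\{\zeta:\min_\ell\zeta_\ell\geq c_1|\zeta|\}$, where $c_1=1/(2\sqrt d)$. It suffices to treat a function $F$ supported in this last set. Next replace $\xi_\ell$ by $\xi_\ell+3\delta\xi_1/c_1$ for $\ell>d$, and make the dual change of the variable $x$. This change does not depend on $G$, preserves volume and the form (\ref{basis}), and maps the unit ball into a fixed ball $E$. We now have $\xi_\ell(\zeta)=\zeta_\ell$ for $\ell\leq d$, and
\begin{equation}\label{cone}
c_0\rho_\ell|\zeta|\leq\xi_\ell(\zeta)\leq\rho_\ell|\zeta|\qquad(1\leq\ell\leq p)
\end{equation}
on the support of $F$. Here $c_0=1/(2+3/c_1)$, $\rho_\ell=1$ for $\ell\leq d$, and $\rho_\ell=\delta/c_0$ for $\ell>d$. The ratios $\rho_\ell/\rho_i$ with $i<\ell$ are bounded, and hence so are the directions (\ref{dirs}). Plancherel's theorem in $x_1,\ldots,x_d$ gives
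\begin{equation}\label{planch}
\Vert T[H]\Vert_E\leq C\Vert H\Vert_{\RR^d}\qquad\text{for every }H\in L^2(\RR^d).
\end{equation}

Let $F_0$ be the restriction of $F$ to $|\zeta|\leq1$, and $F_j$ its restriction to $2^{j-1}<|\zeta|\leq2^j$. Then $\Vert F_j\Vert_{\RR^d}\leq C2^{-jq}$. By (\ref{planch}), discarding the bands $j>J$ costs at most $CN^{-q}$. Since $q<(r+1)d$, we can fix $\theta>0$, $\epsilon\in(0,1)$ and an integer $D$ with
\begin{equation}\label{par}
\frac{q}{r+1}<\theta<(1-\epsilon)d,\qquad \epsilon D>q .
\end{equation}
For $0\leq j\leq J$, put $j'=J-j$, $U_j=2^{j+\epsilon j'}$ and $L_j=\lceil\theta j'\rceil$. Note that $2^j\leq U_j\leq N$.

\emph{Step 2: passing to order $R$.} Fix $j$. By (\ref{cone}), Lemma \ref{le:1} applies with $U=U_j$ and $\lambda=|\zeta|$. We regard $\xi$, $\omega$ and $w_\nu$ as functions of $\zeta$, and put
\[
f_\nu(x)=\int F_j\,w_\nu\exp(\ii\omega\T\bA_\nu\T x)\,d\zeta,\qquad
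\mu_\alpha=\sum_\nu w_\nu(\bA_\nu\omega-\xi)^\alpha .
\]
Write $\deg\alpha$ for the degree of $\alpha$. Expanding $\exp\{\ii(\bA_\nu\omega-\xi)\T x\}$ in powers of $x$ gives
\[
\sum_\nu f_\nu(x)-T[F_j](x)=\sum_{\deg\alpha>D}\frac{(\ii x)^\alpha}{\alpha!}\,T[\mu_\alpha F_j](x).
\]
On the support of $F_j$ we have $|\mu_\alpha|\leq C(D2^{-\epsilon j'})^{\deg\alpha}$. Therefore (\ref{planch}) yields
\begin{equation}\label{err1}
\Big\Vert\sum_\nu f_\nu-T[F_j]\Big\Vert_E\leq C2^{-\epsilon Dj'}2^{-jq}.
\end{equation}

\emph{Step 3: passing to splines.} Let $h_i$ be the largest power of two not exceeding $1/(1+2^j\rho_i)$. Then $|\omega_i|h_i\leq1$ on the support of $F_j$. Apply Lemma \ref{le:2} with $L=L_j$, and with $C_0$ so large that $|\bA_\nu\T x|_\infty\leq C_0$ on $E$. Take independent shifts $\tau_\nu$, uniform on $[0,1]^R$, and put
\[
Z_\nu(x)=\int F_j\,w_\nu\,\psi(\omega,\bA_\nu\T x-\tau_\nu)\exp(\ii\omega\T\bA_\nu\T x)\,d\zeta .
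\]
On $E$, the function $f_\nu-Z_\nu$ belongs to $\{g(\bA_\nu\T x):g\in\mathcal T(\tau_\nu)\}$. We define $\cS$ as the sum of these spaces over $\nu$ and $j$. It does not depend on $G$.

For fixed $x$, the vector $\bA_\nu\T x-\tau_\nu$ is uniform modulo one. Hence the variables $Z_\nu(x)$ are independent with mean zero, and
\begin{equation}\label{var}
\E\Big\Vert\sum_\nu Z_\nu\Big\Vert_E^2=\sum_\nu\int_{[0,1]^R}\Big\Vert\int F_j\,w_\nu\,\psi(\omega,y)\,\mathsf e_{\bA_\nu\omega}\,d\zeta\Big\Vert_E^2\,dy .
\end{equation}
Let $R'=\min(R,d)$. The first $R'$ coordinates of $\bA_\nu\omega$ are $\zeta_1,\ldots,\zeta_{R'}$. If $R<d$ and these coordinates are fixed, the condition $w_\nu\neq0$ confines the remaining coordinates of $\zeta$ to a cube of side $2D$, because $|\zeta|\leq U_j$. If $R\geq d$, there are no remaining coordinates. Apply Plancherel's theorem in $x_1,\ldots,x_{R'}$, with the other coordinates of $x$ fixed, and then the Cauchy--Schwarz inequality on that cube. This bounds the $\nu$-th term of (\ref{var}) by $C\sup|\psi|^2\int_{\{w_\nu\neq0\}}|F_j|^2$. At most $C$ weights are nonzero at each $\zeta$, so
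\begin{equation}\label{err2}
\Big(\E\Big\Vert\sum_\nu Z_\nu\Big\Vert_E^2\Big)^{1/2}\leq C(j'+1)^R2^{-(r+1)\theta j'}2^{-jq}.
\end{equation}
Since $2^{-jq}=N^{-q}2^{qj'}$, it follows from (\ref{par}) that the sum of (\ref{err1}) and (\ref{err2}) over $j$ is at most $CN^{-q}$. Minkowski's inequality now gives the error bound.

\emph{Step 4: counting.} Band $j$ uses at most $C\prod_{\ell>R}Q_\ell$ directions, and these depend on $j$ only through the numbers $Q_\ell$. These numbers are nondecreasing in $j$, and their product at least doubles whenever one of them changes. Hence the total number of directions is at most a constant times the product at $j=J$. This is at most $C\prod_{\ell>R}(1+N\rho_\ell)^{1/R}\leq Ck_\ast$.

Band $j$ has at most $C\prod_{\ell>R}(1+U_j\rho_\ell)$ matrices $\bA_\nu$. Each contributes at most $C(j'+1)^R2^{\theta j'}\prod_{i\leq R}(1+2^j\rho_i)$ basis functions. The band therefore contributes at most
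\[
C(j'+1)^R2^{\theta j'}U_j^d(1+N\delta)^{p-d}=Cm_\ast(j'+1)^R2^{-[(1-\epsilon)d-\theta]j'}
\]
basis functions. By (\ref{par}), the sum over $j$ is at most $Cm_\ast$. \hfill$\Box$

\bigskip

The lower bounds rest on the following lemma. It says that, within any ball of frequencies, a ridge space does little better than a space of finite dimension. We write $\Pi_W$ for the orthogonal projection onto $W$.

\begin{lemma}\label{le:3}
Let $p'>R$, let $E\subset\RR^{p'}$ be a ball of radius $\varrho\leq1$ centred at the origin, and let $\cA$ be a ridge space on $\RR^{p'}$ with $M$ components. For every $\xi_0\in\RR^{p'}$ and $N\geq1$, there is a subspace $W\subset L^2(E)$ with $\dim W\leq CMN^R$ such that
\[
\dist_E^2(\mathsf e_\xi,\cA)\geq|E|/2-\Vert\Pi_W\mathsf e_\xi\Vert_E^2\qquad\text{whenever }|\xi-\xi_0|\leq N .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:3}}. Let $D=\lceil6N\rceil$, and let $V$ be the space of functions $\mathsf e_{\xi_0}P$, where $P$ is a polynomial of degree at most $D$. We first show that $V_0=V\cap\cA^\perp$ has codimension at most $2M(D+1)^R$ in $V$.

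Consider one component. Choose orthonormal coordinates $x=(u,y,z)\in\RR^R\times\RR\times\RR^{p'-R-1}$ such that its functions depend on $u$ only and $\xi_0$ has no $z$ part. Let $b$ be the $y$ coordinate of $\xi_0$. Then $\mathsf e_{\xi_0}P$ is orthogonal to the component if the function
\[
\Lambda P(u)=\iint_{(u,y,z)\in E}P(u,y,z)\exp(\ii by)\,dz\,dy
\]
vanishes. Put $\Gamma=\varrho^2-|u|^2$ and $\mu=(p'-R-1)/2$. Monomials of odd degree in $z$ integrate to zero, so the integral of $P$ over $z$ equals $(\Gamma-y^2)^\mu$ times a polynomial in $(u,y)$ of degree at most $D$. Let
\[
I_a(u)=\int_{y^2\leq\Gamma}y^a(\Gamma-y^2)^\mu\exp(\ii by)\,dy,\qquad a\geq0 .
\]
Integrating the derivative of $y^a(\Gamma-y^2)^{\mu+1}\exp(\ii by)$ gives
\[
\ii bI_{a+2}+(a+2\mu+2)I_{a+1}=\Gamma\,(\ii bI_a+aI_{a-1}),
\]
where the last term is absent for $a=0$. Whether or not $b=0$, induction shows that $I_a=P_0I_0+P_1I_1$ with polynomials $P_0,P_1$ in $u$ of degree at most $a$. Hence $\Lambda P$ has the same form with degrees at most $D$, and $\Lambda$ has rank at most $2(D+1)^R$. Summing over the components proves the bound on the codimension.

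Let $W$ be the orthogonal complement of $V_0$ in $V$. By Taylor's theorem, $\mathsf e_\xi$ differs on $E$ from an element of $V$ by at most $N^{D+1}/(D+1)!\leq1/2$. Thus $\Vert\Pi_V\mathsf e_\xi\Vert_E^2\geq|E|/2$. The lemma follows, since
\[
\dist_E^2(\mathsf e_\xi,\cA)\geq\Vert\Pi_{V_0}\mathsf e_\xi\Vert_E^2=\Vert\Pi_V\mathsf e_\xi\Vert_E^2-\Vert\Pi_W\mathsf e_\xi\Vert_E^2 .\tag*{$\Box$}
\]

We shall repeatedly use the following consequence of H\"older's inequality. If the derivatives of $g$ of each order $a\leq\lceil q\rceil$ have $L^2(\RR^d)$ norm at most $CN^a$, then $cN^{-q}g$ satisfies Assumption \ref{ass:1}(ii).

\bigskip

\noindent{\bf Proof of Theorem \ref{th:2}}. Let $E\subset\cX$ be a ball centred at the origin. Write $\xi=\xi_\parallel+\xi_\perp$, where $\xi_\parallel$ is the projection onto the span of $\bB_0$. Suppose that $\xi_\parallel\neq0$, $|\xi|\leq2N$ and $|\xi_\perp|\leq\delta|\xi|$. Let $\bB$ consist of $\xi/|\xi|$ and an orthonormal basis of the orthogonal complement of $\xi_\parallel$ in the span of $\bB_0$. Then $\Vert({\mathbf I}_p-\bB_0\bB_0\T)\bB\Vert\leq\delta$. After multiplying the link by a smooth cutoff, we see that the real and imaginary parts of $c_2N^{-q}\mathsf e_\xi$ belong to $\cG(\bB_0,\delta)$, for a constant $c_2>0$. If the constant in (\ref{acc}) is small enough, it follows that
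\begin{equation}\label{quarter}
\E\dist_E^2(\mathsf e_\xi,\mathcal V)\leq|E|/4\qquad\text{for all such }\xi .
\end{equation}

Let $\xi_\parallel$ be uniform on $N/2\leq|\xi_\parallel|\leq N$, and independently let $\xi_\perp$ be uniform on $|\xi_\perp|\leq N\delta/2$. For a unit vector $g\in L^2(E)$, the average of $|\langle\mathsf e_\xi,g\rangle|^2$ is at most $C/m_\ast$. If $N\delta\geq1$, this is Plancherel's theorem in $\RR^p$. If $N\delta<1$, it follows for each fixed $\xi_\perp$ from Plancherel's theorem in $\xi_\parallel$ and the Cauchy--Schwarz inequality in the other variables. Consequently, for any subspace $W$, the average of $\Vert\Pi_W\mathsf e_\xi\Vert_E^2$ is at most $C\dim W/m_\ast$.

In case (ii), take $W=\mathcal V$. For every realization of $\mathcal V$, the average of $\dist_E^2(\mathsf e_\xi,\mathcal V)$ is at least $|E|-Cm/m_\ast$, and (\ref{quarter}) gives the claim. In case (i) with $R\leq d$, apply Lemma \ref{le:3} with centre $0$ and radius $2N$. The average is then at least $|E|/2-CMN^R/m_\ast$. Since $m_\ast=N^Rk_\ast^R$, the claim again follows from (\ref{quarter}).

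It remains to treat case (i) with $R>d$, where $k_\ast^R=(1+N\delta)^{p-R}$. The claim is trivial if $N\delta<2$. Otherwise let $\xi_0$ be a vector of length $N$ in the span of $\bB_0$, and let $\xi$ be uniform on the ball of radius $N\delta/2$ around $\xi_0$. All such $\xi$ are covered by (\ref{quarter}). By Lemma \ref{le:3} for this ball and Plancherel's theorem, the average squared distance is at least $|E|/2-CM(N\delta)^{R-p}$. This completes the proof. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{th:3}}. For the upper bound in (i), apply Theorem \ref{th:1} with $\bB_0=\bB$, $\delta=0$ and $N=c\min\{k^{R/(d-R)},m^{1/d}\}$, and choose a favourable realization of the knots. If this $N$ is less than one, take $f=0$. For the upper bound in (ii), apply Theorem \ref{th:1} with order one, degree $rR$, and any smoothness $q'\leq q$ with $q'<(rR+1)d$. Each function $(a\T x-t)_+^{rR}$ has the form (\ref{basis}) once the column $a$ is repeated $R$ times.

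For the lower bounds, take $\bB=(e_1,\ldots,e_d)$ and write $x=(u,z)$ with $u\in\RR^d$. Let $E\subset\RR^d$ be a centred ball so small that $\cX$ contains the product of $3E$ and a fixed ball of values of $z$. It suffices to bound the error on $3E$ from below, uniformly in $z$.

\emph{The bound in $k$.} Let $R<d$. For fixed $z$, a function in $\cM(k,m)$ belongs to a ridge space $\cA$ on $\RR^d$ with $M=k^R$ components. Let $\chi\neq0$ be smooth, real and supported in $E$, and put $\phi(u)=\chi(u)\cos(N|u|^2)$ with $N\geq1$. The Fourier transform of $\exp(\pm\ii N|u|^2)$ has constant modulus $(\pi/N)^{d/2}$, so $|\mathscr F\phi|\leq CN^{-d/2}$. Also $\Vert\phi\Vert_{\RR^d}\geq c$ and $\Vert\phi'\Vert_{\RR^d}\leq CN$. Hence $\int_{|\xi|\leq C_1N}|\mathscr F\phi|^2\geq c$ for a constant $C_1\geq1$.

Expand $\phi(\cdot+y)$ in an orthonormal basis of the orthogonal complement of $\cA$ in $L^2(E)$, and apply Plancherel's theorem in $y$ to each coefficient. This gives
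\[
\int_{\RR^d}\dist_E^2\big(\phi(\cdot+y),\cA\big)\,dy=(2\pi)^{-d}\int_{\RR^d}|\mathscr F\phi(\xi)|^2\dist_E^2(\mathsf e_\xi,\cA)\,d\xi\geq c-CMN^{R-d}.
\]
The inequality uses Lemma \ref{le:3} on $|\xi|\leq C_1N$ and the identity $\int\Vert\Pi_W\mathsf e_\xi\Vert_E^2d\xi=(2\pi)^d\dim W$. The integrand on the left vanishes unless $y\in2E$. For $y\in2E$ it is at most $\dist_{3E}^2(\phi,\cA)$, because $\cA$ is invariant under translations. Thus, for a large constant $C_2$,
\begin{equation}\label{chirp}
N=C_2M^{1/(d-R)}\quad\Longrightarrow\quad\dist_{3E}(\phi,\cA)\geq c
\end{equation}
for every ridge space $\cA$ with $M$ components. The link $cN^{-q}\phi$ now gives $\mathcal E(k,m)\geq ck^{-qR/(d-R)}$.

\emph{The bound in $m$.} Here $R$ and $q$ are arbitrary, and we count sign patterns as in \cite{M99}. For fixed $z$, a function in $\cM(k,m)$ belongs to the translation-invariant class $\mathcal N$ of functions $\sum_{j\leq m}\theta_j\prod_{i\leq R}(a_{ji}\T u-t_{ji})_+^r$, which has $V\leq Cm$ parameters. Divide a fixed cube in $E$ into $n_0=N^d\geq V$ equal cubes with centres $y_1,\ldots,y_{n_0}$.

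The sets of centres at which the $mR$ factors are positive can be chosen in at most $(n_0+1)^{(d+1)mR}$ ways, since half-spaces have VC dimension $d+1$. Given these sets, each $f(y_l)$ is a polynomial of degree at most $rR+1$ in the parameters. Now $n_0\geq V$ polynomials of degree at most $D$ in $V$ variables have at most $(8eDn_0/V)^V$ sign patterns in $\{-1,0,1\}^{n_0}$ \citep{W68,GJ95}. So $\mathcal N$ has at most $\exp(Cm\log n_0)$ sign patterns at the centres.

A uniformly random vector in $\{-1,1\}^{n_0}$ agrees with a given pattern in more than $3n_0/4$ places with probability at most $\exp(-n_0/8)$. We can therefore choose $n_0$ of order $m\log m$ and a sign vector which differs from every pattern in at least $n_0/4$ places. Let $G_0$ be the sum of smooth bumps of height $cN^{-q}$ with these signs, one supported in each cube and constant on the concentric cube of half the side. For each $f\in\mathcal N$ and each offset $y$ within such a smaller cube, translation invariance gives
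\[
\sum_{l\leq n_0}|G_0(y_l+y)-f(y_l+y)|^2\geq cn_0N^{-2q}.
\]
Integrating over $y$ proves that $\mathcal E(\infty,m)\geq c(m\log m)^{-q/d}$. This completes (i).

\emph{Saturation.} On an interval of length $h$, the squared $L^2$ distance between a monic polynomial of degree $D+1$ and the polynomials of degree $D$ equals $c_Dh^{2D+3}$. By convexity, on a segment of fixed length, any piecewise polynomial of degree $D$ with at most $Rm+1$ pieces has squared error at least $cm^{-2D-2}$. For (ii), take $D=rR$, let $G(x)=cu_1^{D+1}$ on $\cX$, and integrate this bound over segments parallel to $e_1$. For (iii), take $D=1$ and $G(x)=c|u|^2$ on $\cX$. There is a unit vector in the span of $\bB$ which is orthogonal to the first $d-1$ columns of $\bA$. Along this vector, $f$ is piecewise linear with at most $m$ knots. Integrating over parallel segments in a fixed ball gives the claim. \hfill$\Box$

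\bigskip

\noindent{\bf Proof of Theorem \ref{th:4}}. We use the duality between ridge polynomials and vanishing polynomials \citep{LP93}. Fix $D<Q^R$, and consider the monomials of degree $D$ in at most $R$ of the forms $a_i\T x$. They span all homogeneous polynomials of degree $D$ if and only if a certain matrix, with entries polynomial in $\bA$, has full rank. This holds for almost every $\bA$ once it holds for one.

Let the columns of $\bA$ include the $RQ^{p-R}\leq k$ vectors $e_i+\sum_{\ell>R}n_\ell e_\ell$ with $i\leq R$ and $n_\ell\in\{1,\ldots,Q\}$. Suppose that a linear functional $\Lambda$ annihilates the monomials above. Then the polynomial $P(\xi)=\Lambda[(\xi\T x)^D]$ vanishes on the span of any $R$ columns. If $\omega\in\RR^R$ has rationally independent entries, the sums $\sum_in_i\omega_i$ with $1\leq n_i\leq Q$ form a set $\Omega$ of $Q^R>D$ points, and $P(\omega,\cdot)$ vanishes on $\Omega^{p-R}$. Hence $P(\omega,\cdot)=0$. Such $\omega$ are dense, so $P=0$ and $\Lambda=0$. This proves the first assertion.

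For the second, discard the frequencies of $G_0$ above $N=Q^R/6$, at a cost of $CN^{-q}$. Replace each remaining exponential by its Taylor polynomial of degree $Q^R-1$. This costs at most $CN^{d/2}(e/6)^{Q^R}\leq CN^{-q}$. \hfill$\Box$

\bigskip

The next lemma is a version of a bound of \cite{MVZ21}. We include its short proof.

\begin{lemma}\label{le:4}
Suppose that Assumption \ref{ass:2} holds. Apply stage (a) to $n_1$ observations and a fixed space $\cS$ spanned by $m$ continuous functions. The resulting estimate $\widehat f$ satisfies $\E\Vert\widehat f-G\Vert_\cX^2\leq C[\dist_\cX^2(G,\cS)+m/n_1]$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:4}}. Add one independent observation. Let $\widehat Y_i$ and $h_{ii}$ be the fitted values and leverages for all $n_1+1$ observations, so that $\sum_ih_{ii}\leq m$. Let $f_{-i}$ be the least squares fit without observation $i$. The leave-one-out identity reads
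\[
(1-h_{ii})[f_{-i}(X_i)-G(X_i)]=\widehat Y_i-G(X_i)-h_{ii}\varepsilon_i .
\]
Treating $h_{ii}\leq1/2$ and $h_{ii}>1/2$ separately, we see that the squared error of the truncation of $f_{-i}$ at $X_i$ is at most $8[\widehat Y_i-G(X_i)]^2+8h_{ii}\varepsilon_i^2+8h_{ii}$. Moreover,
\[
\E\sum_i[\widehat Y_i-G(X_i)]^2\leq(n_1+1)\kappa\dist_\cX^2(G,\cS)+\sigma^2m .
\]
Averaging over $i$, and using exchangeability and the lower bound on the density, proves the bound for the truncated fit. The final projection adds at most $\dist_\cX^2(G,\cS)$ to the squared error. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{th:5}}. For $s\geq2$ we have $N_s\delta_s=1$, so Theorem \ref{th:1} gives the stated bounds on $k$ and $m$. For $s=1$ it gives $m\leq CN_1^p=CN$ and $k\leq CN^{1/R}$, which obey the same bounds when $R<d$. Since $n\geq N^{2q+d}$, the number of basis functions in round $s$ is at most $CnN_s^{-2q}$ in both cases.

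Let $\Omega_s$ be the event that $\Vert({\mathbf I}_p-\widetilde\bB_{s-1}\widetilde\bB_{s-1}\T)\bB\Vert\leq\delta_s$. The event $\Omega_1$ is certain. Conditioning on the earlier rounds, we obtain from Theorem \ref{th:1} and Lemma \ref{le:4} that
\begin{equation}\label{round}
\E\big[\Vert\widehat G_s-G\Vert_\cX^2\,\mathbb I(\Omega_s)\big]\leq CN_s^{-2q}.
\end{equation}

For a function $f$, let $K_f:\RR^p\to L^2(\cX_\eta)$ be the map $v\mapsto v\T\nabla_\eta f$. By the divergence theorem and Minkowski's inequality, its norm is at most $(p/\eta)\Vert f\Vert_\cX$. Thus $K_{\widehat G_s}$ and $K_G$ differ in norm by at most $\Delta_s=(p/\eta)\Vert\widehat G_s-G\Vert_\cX$. Since $G'$ takes values in the span of $\bB$, we have $K_G=K_G\bB\bB\T$.

Because $q>1$, Rellich's theorem shows that $\{G':G\in\cG\}$ is relatively compact in $L^2(\cX)$. The local averaging operators, with values extended by zero outside $\cX_\eta$, are contractions which converge strongly to the identity as $\eta\to0$. The convergence is therefore uniform on this set. By Assumption \ref{ass:2}(ii)--(iii), for all large $N$,
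\[
\Vert K_Gv\Vert_{\cX_\eta}\geq c|\bB\T v|\qquad(v\in\RR^p),
\]
uniformly in $G$. The columns of $\widetilde\bB_s$ are leading right singular vectors of $K_{\widehat G_s}$, and $K_G$ has rank $d$. Hence every unit vector $v$ orthogonal to these columns satisfies $\Vert K_{\widehat G_s}v\Vert_{\cX_\eta}\leq\Delta_s$, and so $c|\bB\T v|\leq2\Delta_s$. In other words, $\Vert({\mathbf I}_p-\widetilde\bB_s\widetilde\bB_s\T)\bB\Vert\leq C\Delta_s$.

As $N_{s+1}\leq N_s^\gamma$, Markov's inequality and (\ref{round}) give
\[
{\sf P}(\Omega_s\setminus\Omega_{s+1})\leq C\eta^{-2}N_{s+1}^2N_s^{-2q}\leq C(\log N)^2N^{-(q-1)/p}\to0 .
\]
The number $S$ is fixed, so ${\sf P}(\Omega_S)\to1$ uniformly. Since $N_S=N$, part (i) follows from (\ref{round}) with $s=S$.

For (ii), take $N$ and $\phi$ from (\ref{chirp}) with $M=k^R+d$, and let $G(x)=c_3[|u|^2+c_4N^{-q}\phi(u)]$ on $\cX$. The gradient of $N^{-q}\phi$ is bounded by a constant, since $q>1$. For small constants $c_3$ and $c_4$, it follows that $G\in\cG$, that $|G|\leq1$, and that the $d$-th eigenvalue of ${\boldsymbol\Sigma}_G$ is bounded below independently of $k$. If $f\in\cM(k,m)$, then for fixed $z$ the function $f-c_3|u|^2$ lies in a ridge space with $M$ components. Hence (\ref{chirp}) gives $\Vert G-f\Vert_\cX\geq cN^{-q}\geq ck^{-qR/(d-R)}$. \hfill$\Box$

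\end{document}
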